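# How to Trap Evolution under Any Loss Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolvability is Valiant's model of learning from loss values alone: a mutator proposes variants of the current hypothesis, and selection keeps one of the fitter ones. Feldman proved in 2009 that, over a known distribution, every class efficiently learnable from statistical queries (SQ) can be evolved from any starting point by steps that each noticeably decrease the square loss. He left open whether this extends to distribution-independent learning.

We show that it does not, assuming one-way functions and indistinguishability obfuscation. A single efficiently SQ-learnable class traps every polynomial-time mutator at essentially the risk of guessing. This holds for randomized hypotheses and for *any* bounded, efficiently computable, non-trivial loss, even a discontinuous one. The class also defeats algorithms that are only required never to fall behind their starting point, provided their samples are large enough to resolve the selection tolerance. Some assumption is unavoidable: if P = NP, every efficiently SQ-learnable class evolves strictly monotonically.

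## 1 Introduction

Nock and Mansour [23] showed that boosting needs nothing from a loss but its values. They replace tangents by secants with suitably chosen offsets, and account for progress with a form of Bregman information. Convexity, smoothness and continuity then disappear from the analysis.

Valiant's evolvability [28] is another foundational model that sees only loss values. It has no weak learner to supply a good direction, so the mutator must propose candidates without looking at data. Under the square loss it nevertheless has the full power of SQ learning [10]. The simulation behind this result lets fitness decrease, however, which is hard to reconcile with natural selection. Over a fixed distribution, Feldman removed this defect: every inaccurate hypothesis has an efficiently computable neighbor that is noticeably better. He noted that "we do not know how to extend this general method to the more robust distribution-independent evolvability" [11, Section 1.3]. Can every efficient SQ learner be turned into an efficient local search without bad local minima?

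**In this paper**, we answer no, under cryptographic assumptions. We construct a class that is efficiently SQ learnable over all distributions (Theorem 5.3), and hence evolvable under the square loss. For every admissible loss:

- it is not strictly monotonically evolvable, whatever the selection rule (Theorem 5.7);
- it is not monotonically evolvable under reliable selection (Theorem 5.8);
- every efficient smooth model has approximate second-order stationary points that are essentially no better than guessing (Corollary 5.9).

The first two conclusions fail if P = NP (Theorem 5.10), so the obstruction is computational.

Our proofs use the secant notation of [23] and work in the space of distributions. There the risk is affine whatever the loss, and a bounded loss has only a bounded amount of Bregman information to release along a martingale. We use obfuscation to forge a martingale along which monotone evolution would have to extract more.

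All proofs are in the Appendix.

## 2 Related work

Evolvability equals correlational SQ learning under the 0/1 loss [9], and SQ learning [20] under the square loss [10]. Kanade, Valiant and Vaughan [19] distinguish quasi-monotone, monotone and strictly monotone evolution. They show that the first, which tolerates a drop of ε, costs no generality in the Boolean model, and that the last implies resistance to drift. Distribution-independent monotone algorithms are known for singletons [10], conjunctions [11] and large-margin halfspaces [12]. Table A1 in the Appendix summarizes these results.

Known lower bounds [9, 12], including the recent one for monotone DNF [14], go through query complexity. They exclude evolution altogether, and so cannot isolate the cost of monotonicity. Patel [24] separates distribution-free SQ learning from dimension complexity, which concerns linear models. Our bounds allow arbitrary efficient representations.

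Our construction uses known tools: secret sharing [26], polynomial designs [22] and punctured programming [25]. Keys that reveal the past of a pseudorandom sequence but not its future appear in Blum's separation of PAC from mistake-bound learning [3]. Hiding a threshold in an obfuscated program comes from traitor tracing [6] and privately constrained keys [4]. Traitor tracing was used against efficient private data release in [8]. Our upper bound combines Feldman's device of answering a learner's queries from the current model [11] with multiplicative weights over distributions [13, 16].

## 3 Definitions and notations

The domain is $X=\{0,1\}^n$, labels are $\pm1$ and predictions lie in $[-1,1]$. A loss $F:[-1,1]\to[0,1]$ is *admissible* if it maps rationals to rationals in polynomial time and

$$c_F:=\inf_z \frac{F(z)+F(-z)}2>0 .$$

Thus $c_F$ is the best risk on random labels. The rescaled square, hinge and 0/1 losses are admissible, as are floating-point versions of the other usual surrogates. Only Theorem 5.8 needs exact evaluation of $F$. Elsewhere precision $2^{-n}$ suffices.

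A *representation* $r$ is a string describing a possibly randomized hypothesis, evaluable in time $\mathrm{poly}(n,|r|)$. Its risk on a distribution $P$ over labelled examples is

$$F(P,r):=\mathbb E[F(y\,r(x))].$$

We call $P$ *realizable* for a class $\mathcal C$ if $y=f(x)$ for some $f\in\mathcal C$. The class is *efficiently SQ learnable* if a $\mathrm{poly}(n,1/\varepsilon)$-time algorithm reaches error $\varepsilon$ on every realizable $P$ with probability $2/3$. Its only access to $P$ is through estimates of $\mathbb E_P\psi$, to inverse-polynomial tolerance, for circuits $\psi$ with values in $[-1,1]$.

We follow the evolution model of [12, 19]. An *efficient mutator* consists of a set $R$ of representations, at least one of polynomial length, and a randomized map $M:R\to R$. The map runs in time $\mathrm{poly}(n,1/\varepsilon,|r|)$ and lengthens $r$ by at most $\mathrm{poly}(n,1/\varepsilon)$. We let $R$ depend on $\varepsilon$, which only strengthens lower bounds.

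An *evolution algorithm* also specifies a pool size $p$, a sample size $s$, a rational tolerance $t\le1$ and a horizon $g$. The quantities $p,s,g,1/t$ are polynomially bounded in $n$ and $1/\varepsilon$. One generation, starting from $r$, proceeds as follows.

1. Draw a pool of $p$ independent mutants $M(r)$.
2. Compute the empirical risk of $r$ and of each distinct mutant on $s$ examples, shared or separate.
3. Call a mutant *beneficial* if its empirical risk is below that of $r$ by at least $t$, and *neutral* if the two differ by less than $t$.
4. Keep a uniformly random beneficial entry of the pool, or failing that a uniformly random neutral one. If there is neither, the run fails.

**Definition 3.1.** The algorithm *evolves* $\mathcal C$ if, for every $\varepsilon$, every realizable $P$ and every $r_0\in R$, the survivors $r_1,\dots,r_g$ satisfy $F(P,r_g)\le\varepsilon$ with probability at least $1-\varepsilon$. It is moreover:

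- *monotone* if, with probability at least $1-\varepsilon$, $F(P,r_j)\le F(P,r_0)$ for all $j\le g$;
- *strictly monotone* if, for some inverse polynomial $\theta$ and with probability at least $1-\varepsilon$, every $j\le g$ has $F(P,r_{j-1})\le\varepsilon$ or $F(P,r_j)\le F(P,r_{j-1})-\theta$.

Selection is *reliable* if $s\ge 8t^{-2}\ln(2pg/\varepsilon)$.

Reliability says that sampling noise is below the tolerance. It is the sample size prescribed in [19, Theorem 8], rescaled to risks in $[0,1]$.

## 4 Secants and the Bregman information of a risk

As in [23], the $v$-derivative of a function $\Delta$ is the secant slope $\delta_v\Delta(z):=(\Delta(z+v)-\Delta(z))/v$, and $v$ is the *offset*. We first take an offset between distributions.

**Lemma 4.1.** *Let $P_\alpha:=(1-\alpha)P+\alpha N$ and $\Delta(\alpha):=F(P_\alpha,r')-F(P_\alpha,r)$. Let $v\in(0,1]$ and $\theta\ge0$. If $\Delta(0)\ge-\theta$ and $\Delta(v)\le0$, then $\Delta(1)\le\theta/v$.*

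We will choose $v$ too small for selection to notice. A monotone algorithm that makes little progress on $P$ must then be nearly harmless on a distribution $N$ that it never sees.

The next lemma takes offsets between predictions, and serves for the upper bound. Using a non-linear loss to encode general queries goes back to [10].

**Lemma 4.2.** *Suppose $F(1)=0$, $F(-1)=1$ and $\delta_1\delta_1F(-1)=1-2F(0)\neq0$. There are rationals $c$ and $\beta>0$ such that, for every $S:X\times\{\pm1\}\to[-1,1]$, some randomized hypothesis has expected loss $c-\beta S(x,y)$ on every $(x,y)$. Its values are in $\{-1,0,1\}$, with probabilities affine in $S(x,1)$ and $S(x,-1)$.*

The following observation guides the lower bound. The optimal risk $V(N):=\inf_rF(N,r)$ is concave in $N$ for any $F$. For a random $N$, the gap $V(\mathbb EN)-\mathbb EV(N)$ between $V$ and its secant is a Bregman information [1, 23]. It measures what is gained by adapting to $N$. Along a martingale of distributions these gaps telescope, so their expected sum is at most 1.

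We would like each step of the martingale to force a gain. A true martingale cannot keep doing so, because it reveals at most $n+1$ bits about an example in total. We therefore build a sequence that only looks like one.

## 5 Evolving with only loss values

### 5.1 The class

#### 5.1.1 Cryptographic tools

Let $\lambda$ be a security parameter. *Indistinguishable* means that polynomial-size circuits have advantage negligible in $\lambda$.

**Assumption 5.1.** One-way functions exist, and so does an indistinguishability obfuscator $\mathcal O$ for circuits [2], both secure against polynomial-size circuits.

Thus $\mathcal O$ runs in polynomial time, always preserves the function computed, and has indistinguishable outputs on equivalent circuits of equal size. See [18] for a construction from well-studied assumptions.

One-way functions give the tree-based pseudorandom function $G_K$, with $K\in\{0,1\}^\lambda$, inputs in $\{0,\dots,2^\lambda-1\}$ and outputs of any polynomial length [15, 17]. It has restricted keys $K[<k]$ and $K[\ne k]$, of length $O(\lambda^2)$, with the following properties [5, 7, 21].

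- Each evaluates $G_K$ on the indicated inputs.
- Given either one, $G_K(k)$ is indistinguishable from uniform.
- $K[<j]$ is efficiently computable from $K[<k]$ when $j\le k$.

#### 5.1.2 Examples and decoys

Let $\mathbb F$ be the field with $2^\lambda$ elements, identified with $\{0,1\}^\lambda$. Let $m$ be the least power of two with $m\ge32\lambda$. For large $\lambda$, fix $U\subset\mathbb F\setminus\{0\}$ of size $m^2$ and identify it with $\mathbb F_m^2$. For $i\in\{0,1\}^\lambda$, let $U_i\subset U$ be the graph of the polynomial over $\mathbb F_m$ whose coefficients are the bits of $i$. Then $|U_i|=m$, and $|U_i\cap U_{i'}|<\lambda$ for $i\ne i'$.

Let $\Sigma$ be the set of polynomials over $\mathbb F$ of degree at most $2m$. The $i$-th *share* of $\sigma\in\Sigma$ is its vector $\sigma|_i\in\mathbb F^m$ of values on $U_i$.

A key $K$ defines polynomials $\sigma_j:=G_K(j)\in\Sigma$ and *histories* $h_k:=(k,K[<k])$, for $0\le k<2^\lambda-1$. Given $h=h_k$, $\sigma\in\Sigma$, an index $i$, a key $K'$ and $\pi\in\mathbb F^m$, define the program

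$$\Pi[h,\sigma,i,K',\pi](j):=\begin{cases}\sigma_j|_i& j<k,\\ \sigma|_i& j=k,\\ G_{K'}(j)+\pi& j>k.\end{cases}$$

It stores $\sigma|_i$ and nothing else about $\sigma$. All programs, including those in the proofs, are padded to a common size depending only on $\lambda$.

An *instance* with history $h$ is a pair $I=(\sigma,a)$ with $a=(h,J,\rho)$. Here $J$ is a key, $\rho:\mathbb F\to\mathbb F^m$ is a polynomial map of degree at most 2, and $a$ is encoded with fixed length. A *random instance* has $\sigma,J,\rho$ uniform and independent. For each $i$, parse $G_J(i)$ as a key $K'_i$, coins $\omega_i$ and a label $y_i$, and set

$$x_i:=\Big(i,\ \ \mathcal O\big(\Pi[h,\sigma,i,K'_i,\rho(i)];\omega_i\big),\ \ a\oplus G_{\sigma(0)}(i)\Big).$$

These strings have a common length $n=\mathrm{poly}(\lambda)$. Let $P_I$ be uniform on the pairs $(x_i,y_i)$.

Call $I$ *sound* if there are no $j>k$ and $\hat\sigma\in\Sigma$ such that $G_{K'_i}(j)+\rho(i)=\hat\sigma|_i$ for three distinct indices $i$.

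**Definition 5.2.** For $b=\pm1$, let $f_{I,b}(x_i):=y_i$ for all $i$, and $f_{I,b}:=b$ elsewhere. The class $\mathcal C^*$ consists of all $f_{I,b}$ with $I$ sound.

The analysis also uses a *decoy* distribution $N_{h,\sigma}$. It outputs

$$x=\big(i,\ \mathcal O(\Pi[h,\sigma,i,K',\pi]),\ e\big)$$

with a label $y$, where $i,K',\pi,e,y$ and the obfuscator's coins are uniform and independent. Write $\Phi_{h,\sigma}(r):=F(N_{h,\sigma},r)$. Decoy labels are random, so $\Phi_{h,\sigma}(r)\ge c_F$ for every $r$.

### 5.2 Algorithm: SHARELEARN

The learner runs the following procedure for both values of $b$, and keeps the hypothesis with the smaller estimated error.

> **Algorithm 1.** SHARELEARN$(b,\varepsilon)$
>
> **Step 1.** Find the set $H$ of heavy points labelled $-b$.
>
> **Step 2.** If the other points labelled $-b$ have little mass, return "$-b$ on $H$, $b$ elsewhere". Otherwise condition on those points.
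>
> **Step 3.** Find by binary search the last $j$ at which their programs output shares of a common polynomial. This gives $k$ and $\sigma$.
>
> **Step 4.** Use $\sigma(0)$ to read $a$, and return $f_{I,b}$.

Steps 1 and 2 leave a distribution spread over many of the $x_i$. Its shares then cover enough of $U$ for interpolation, and soundness prevents false positives in Step 3.

**Theorem 5.3.** *$\mathcal C^*$ is efficiently SQ learnable over all distributions, by a deterministic algorithm.*

By [10], $\mathcal C^*$ is therefore evolvable distribution-independently under the square loss.

### 5.3 Failure of monotone evolution

Throughout this subsection, Assumption 5.1 holds and $F$ is admissible. Algorithms may be non-uniform.

First, a hypothesis chosen without knowledge of the instance has essentially the same risk on examples as on decoys.

**Lemma 5.4.** *For every polynomial $\ell$ there is a negligible $\xi$ with the following property. Fix any history $h$, and let $I=(\sigma,a)$ be a random instance. Let $\Lambda$ be a random list of representations, independent of $I$ and of total length at most $\ell(\lambda)$. With probability at least $1-\xi$, the instance is sound and*

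$$|F(P_I,r)-\Phi_{h,\sigma}(r)|\le\xi\quad\text{for all } r\in\Lambda .$$

Second, decoys look like a martingale.

**Lemma 5.5.** *For every $K$ and $k<2^\lambda-2$, one draw from $N_{h_k,\sigma_k}$ is indistinguishable from one draw from $\mathbb E_\sigma N_{h_{k+1},\sigma}$, with $\sigma$ uniform. This holds even for circuits that know $K$ and $k$.*

We can now prove a computational version of the telescoping bound of Section 4. An *improver* is a randomized polynomial-time procedure $A$ that maps $(h,\sigma,r)$ to a list of members of $R$, each of length at most $|r|+\mathrm{poly}(\lambda)$. Its gain is

$$\Gamma:=\max_{r'\in A(h,\sigma,r)\cup\{r\}}\big(\Phi_{h,\sigma}(r)-\Phi_{h,\sigma}(r')\big)\ \ge 0 .$$

**Lemma 5.6.** *For every improver, every inverse polynomial $\gamma$ and all large $\lambda$, there are a history $h$ and an $r\in R$ of polynomial length such that $\mathbb E\,\Gamma\le\gamma$. The expectation is over uniform $\sigma$ and the coins of $A$.*

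This leads to our main results.

**Theorem 5.7.** *Fix $\varepsilon$, an efficient mutator, a polynomial $p$ and an inverse polynomial $\theta<1$. For all large $\lambda$, there are a distribution $P$ realizable for $\mathcal C^*$ and an $r\in R$ such that:*

1. *$F(P,r)\ge c_F-\theta$;*
2. *with probability at least $1-\theta$, none of $p$ independent mutants of $r$ has risk at most $F(P,r)-\theta$.*

*In particular, $\mathcal C^*$ is not strictly monotonically evolvable, however the survivor is chosen from the pool.*

A merely monotone algorithm could try to leave such a trap through neutral mutations, learning from which ones are rejected. Lemma 4.1 lets us exclude this.

**Theorem 5.8.** *No evolution algorithm with reliable selection evolves $\mathcal C^*$ monotonically. This holds already for any fixed $\varepsilon\le\min\{c_F/2,1/100\}$.*

Derivatives do not help either, since secants approximate them.

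**Corollary 5.9.** *Let $(r_w)_{w\in\mathbb R^d}$ be a model with $d=\mathrm{poly}(n)$. Suppose $w\mapsto\mathbb E F(y\,r_w(x))$ can be computed to precision $2^{-n}$ in polynomial time, and that its first three derivatives are uniformly bounded by $\mathrm{poly}(n)$. For every inverse polynomial $\theta<1$ and all large $\lambda$, there are a distribution $P$ realizable for $\mathcal C^*$ and a point $w$ with*

$$F(P,r_w)\ge c_F-\theta,\qquad \|\nabla_wF(P,r_w)\|\le\theta,\qquad \nabla_w^2F(P,r_w)\succeq-\theta\,\mathrm{Id}.$$

### 5.4 Necessity of an assumption

**Theorem 5.10.** *Suppose $\mathrm P=\mathrm{NP}$, and let $F$ be an admissible loss as in Lemma 4.2, such as $F(z)=(1-z)^2/4$. Every efficiently SQ-learnable class is evolved by an algorithm with reliable selection that is both monotone and strictly monotone.*

An unconditional separation of the kind in Theorem 5.7 or 5.8 would therefore prove $\mathrm P\ne\mathrm{NP}$.

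## 6 Discussion

The trap in Lemma 5.6 is reached by hill climbing in a changing environment. Each environment forces a small improvement on its decoys, and on average the next environment preserves that improvement. Eventually no further improvement can be found, although nothing has been learned about the current labels.

Three features of the model matter.

The first is that evolution must succeed from every member of $R$. This is part of Valiant's definition, and decreases in fitness can be avoided when initialization is allowed [12].

The second is that a mutation adds only polynomially many bits. This covers fixed-size models and boosting-style ensembles. A mutator allowed to double its input in each generation could acquire exponential running time, and our argument would not apply.

The third is reliability, which only Theorem 5.8 uses. We claim no lower bound for non-strict monotonicity when sampling noise exceeds the tolerance.

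## 7 Conclusion

Over a known distribution, efficient SQ learning can always be organized as a descent on loss values. Under Assumption 5.1 this is false over unknown distributions, and no admissible loss or efficient representation repairs it. Obfuscation is used only in Lemma 5.5. Whether one-way functions alone suffice remains open.

# Appendix

Statements that appear only here are labelled with letters.

**Table of contents**

- I. A quick summary of results on monotone evolution
- II. Supplementary material on proofs
  - II.1 Helper results
  - II.2–II.10 Proofs, in the order of the main text

## I. A quick summary of results on monotone evolution

| Reference | Class | Distribution | Loss | Result |
|---|---|---|---|---|
| [10] | SQ learnable | all | square | evolvable |
| [19] | correlational SQ learnable | as for the learner | 0/1 | quasi-monotone |
| [11] | SQ learnable | fixed | square | monotone |
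| [11] | conjunctions | all | square | monotone |
| [12] | large-margin halfspaces | all | well-behaved | monotone |
| Theorems 5.7, 5.8 | $\mathcal C^*$ | all | any admissible | neither strictly nor reliably monotone, under Assumption 5.1 |
| Theorem 5.10 | SQ learnable | all | as in Lemma 4.2 | both, if P = NP |

*Table A1.*

## II. Supplementary material on proofs

Security is non-uniform. The negligible bounds below are therefore uniform over keys, indices and circuits of a given polynomial size, since the worst choice for each $\lambda$ can be hard-wired. We write negl for such bounds.

### II.1 Helper results

**Lemma A.** *The law of the survivors is unchanged if selection keeps the first beneficial entry of the pool, or failing that the first neutral one.*

*Proof.* Given the multiset of mutants and their empirical risks, the order of the pool is uniform. The first eligible entry is thus uniform among eligible entries. ∎

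**Lemma B.** *Let $i$ be a random index that takes no value with probability above $1/32$, and let $q_u:=\Pr[u\in U_i]$. At least $4m$ points $u\in U$ have $q_u\ge1/(2m)$.*

*Proof.* We have $\sum_uq_u=m$, so these points contribute at least $m-m^2/(2m)=m/2$ to the sum. For an independent copy $i'$,

$$\sum_uq_u^2=\mathbb E|U_i\cap U_{i'}|\le\lambda+m/32\le m/16 .$$

By Cauchy–Schwarz, their number is at least $(m/2)^2/(m/16)=4m$. ∎

### II.2 Proofs of Lemmas 4.1 and 4.2

The function $\Delta$ is affine, so

$$\Delta(1)=\Delta(0)+\delta_v\Delta(0)\le-\Delta(0)(1/v-1)\le\theta/v .$$

This proves Lemma 4.1.

For Lemma 4.2, the pairs $(F(z),F(-z))$ for $z=1,-1,0$ are $(0,1)$, $(1,0)$ and $(F(0),F(0))$. They are not collinear, so their convex hull contains a square $[c-\beta,c+\beta]^2$ with $c,\beta$ rational. On input $x$, predict according to the barycentric coordinates of $(c-\beta S(x,1),\,c-\beta S(x,-1))$. ∎

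### II.3 Proof of Theorem 5.3

Let the target be $f_{I,b}$, and consider the run with the correct $b$. Let $\nu_0(B):=P(x\in B,\ y=-b)$. This measure is supported on the points $x_i$.

**Step 1.** Grow prefixes of $x$ one bit at a time. Query their $\nu_0$-mass to within $\varepsilon/1024$, and keep those whose answer is at least $3\varepsilon/1024$. At most $512/\varepsilon$ prefixes of each length survive. The final set $H$ contains every point of mass at least $\varepsilon/256$, and only points labelled $-b$.

**Step 2.** Query $\nu_0(X\setminus H)$ to within $\varepsilon/16$. If the answer is at most $3\varepsilon/16$, the hypothesis of Step 2 has error at most $\varepsilon/4$.

Otherwise the mass exceeds $\varepsilon/8$. Let $\nu$ be $\nu_0$ conditioned on $X\setminus H$. Its atoms are at most $1/32$. Queries to $\nu$ are simulated by taking ratios, with the tolerance reduced by a factor $O(1/\varepsilon)$.

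**Step 3.** Estimate each $q_u=\nu(u\in U_i)$ to within $1/(8m)$. By Lemma B, we can choose $2m+1$ points whose answer is at least $3/(8m)$. Each of them has $q_u\ge1/(4m)$.

We test a position $j$ as follows. For each chosen $u$ and each of the $\lambda$ bits of a field element, consider the event that $u\in U_i$ and that this bit is 1 in the $u$-entry of the program's output on $j$. Query its $\nu$-probability to within $1/(16m)$, and record 1 exactly when the answer is at least $1/(8m)$. Interpolate $\hat\sigma\in\Sigma$ through the recorded values. Then query, to within $1/4$, the probability that the program's output on $j$ is $\hat\sigma|_i$. Accept if the answer is at least $1/2$.

If $j\le k$, all programs output shares of one polynomial. Each bit query then has true value $0$ or $q_u$, so $\hat\sigma$ is that polynomial and the test accepts. If $j>k$, soundness bounds the agreement probability by $2/32$, and the test rejects. Binary search therefore finds $k$ and $\sigma$ with $O(\lambda)$ tests.

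**Step 4.** On the support of $\nu$, the third field XORed with $G_{\sigma(0)}(i)$ is always $a$. One query per bit recovers $a$. We now know $I$, and can evaluate $f_{I,b}$ exactly by recomputing $x_i$ from $i$.

The run with the wrong $b$ gets the same time bound, and returns a constant if any step fails. Estimating both errors to within $\varepsilon/4$ selects a hypothesis with error at most $3\varepsilon/4$. ∎

### II.4 Proof of Lemma 5.4

The values of $\rho$ at three distinct indices are uniform and independent. A union bound over $j$, the three indices and $\hat\sigma$ shows that $I$ is unsound with probability at most

$$|\mathbb F|^{1+3+(2m+1)-3m}=|\mathbb F|^{5-m}.$$

Now fix $r$ of length at most $\ell$. We claim that

$$\mathbb E_I\big(F(P_I,r)-\Phi_{h,\sigma}(r)\big)^2\le\eta \tag{1}$$

for a negligible $\eta$.

Expand the square. Each term is the expected product of the losses of $r$ on two examples. These are independent given $I$, and each is drawn from either $P_I$ or $N_{h,\sigma}$. It suffices to show that every such pair is indistinguishable from a pair of decoys sharing a uniform $\sigma$, since the terms then cancel up to negl.

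The two indices $i,i'$ are distinct except with probability $2^{-\lambda}$. Fix them, and make three replacements.

1. Apart from the pads $G_{\sigma(0)}(\cdot)$, the pair depends on $\sigma$ only through its values at no more than $2m$ non-zero points. The key $\sigma(0)$ is uniform and independent of those values, and of $J$ and $\rho$. So the pads can be replaced by uniform strings. Both third fields become uniform and independent of everything else.
2. The key $J$ is now used only through $G_J(i)$ and $G_J(i')$. Replace these by uniform strings.
3. The map $\rho$ is now used only through $\rho(i)$ and $\rho(i')$, which are uniform and independent.

The result is a pair of decoys, which proves (1).

By Markov's inequality, the deviation for $r$ exceeds $\eta^{1/4}$ with probability at most $\eta^{1/2}$. Condition on $\Lambda$ and take a union bound over its members. ∎

### II.5 Proof of Lemma 5.5

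The variables $i,\pi,e,y$ have the same law in both distributions, so fix them. For $z\in\mathbb F^m$, let $\Pi^*_z$ output $z$ on input $k+1$, and agree with $\Pi[h_k,\sigma_k,i,K',\pi]$ elsewhere. Implement it using $K'[\ne k+1]$ in place of $K'$.

- For $z=G_{K'}(k+1)+\pi$, it is equivalent to $\Pi[h_k,\sigma_k,i,K',\pi]$.
- For $z=\sigma|_i$, it is equivalent to $\Pi[h_{k+1},\sigma,i,K',\pi]$.

In each case, the obfuscations of the two equivalent programs are indistinguishable. The second value of $z$ is uniform and independent of $K'$. The first is indistinguishable from uniform given $K'[\ne k+1]$. Chaining these three comparisons proves the lemma. ∎

### II.6 Proof of Lemma 5.6

Let $T:=\lceil4/\gamma\rceil$, and let $r_0\in R$ have polynomial length. Let $\ell$ be a polynomial bound on the lengths reachable from $r_0$ in $T$ calls to $A$. Suppose that, for infinitely many $\lambda$, we have $\mathbb E\Gamma>\gamma$ for every $h$ and every $r\in R$ with $|r|\le\ell$.

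Define $B(h,\sigma,r)$ as follows. It runs $A$, estimates $\Phi_{h,\sigma}$ on $r$ and on the list to within $\gamma/8$ by sampling decoys, and returns the empirical best. It runs in polynomial time, and its estimates fail with negligible probability. Hence, for all such $h$ and $r$,

$$\mathbb E\,\Phi_{h,\sigma}(B(h,\sigma,r))\le\mathbb E\,\Phi_{h,\sigma}(r)-3\gamma/4+\mathrm{negl}. \tag{2}$$

Draw $K$ uniformly and set $r_{k+1}:=B(h_k,\sigma_k,r_k)$ for $k<T$. Note that $r_k$ can be generated in polynomial time from $K[<k]$. Let $\mu_k:=\mathbb E\,\Phi_{h_k,\sigma}(r_k)$, with $\sigma$ uniform and independent of $(K,r_k)$. Then

$$\begin{aligned}
\mu_{k+1}&\le\mathbb E\,\Phi_{h_k,\sigma_k}\big(B(h_k,\sigma_k,r_k)\big)+\mathrm{negl}\\
&\le\mathbb E\,\Phi_{h_k,\sigma}\big(B(h_k,\sigma,r_k)\big)+\mathrm{negl}\\
&\le\mu_k-3\gamma/4+\mathrm{negl}.
\end{aligned}$$

The first line is Lemma 5.5, applied for each fixed $K$ and $r_{k+1}$ with the loss of $r_{k+1}$ as the test. The second holds because $\sigma_k$ is indistinguishable from uniform given $K[<k]$. Here the test generates $r_k$, runs $B$, and evaluates the loss on one decoy. The third line is (2).

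For large $\lambda$ we obtain $\mu_T\le\mu_0-T\gamma/2\le-1$, which is impossible. ∎

### II.7 Proof of Theorem 5.7

Let $A$ return $p$ independent mutants of $r$. Take $h$ and $r$ from Lemma 5.6 with $\gamma=\theta^2/8$. By Markov's inequality, $\Pr[\Gamma\ge\theta/2]\le\theta/4$.

Draw a random instance $I$ with history $h$. The mutants are independent of $I$, so Lemma 5.4 applies to them and to $r$. With probability at least $1-\theta/4-\xi\ge1-\theta$, all of the following hold:

- $I$ is sound;
- $F(P_I,r)\ge c_F-\xi$;
- every mutant improves $F(P_I,\cdot)$ by less than $\theta/2+2\xi<\theta$.

Fix an $I$ for which the conditional probability is at least $1-\theta$. The first two properties depend only on $I$, so they hold for it. Take $P=P_I$.

For the last assertion, fix $\varepsilon<c_F/2$, and take $\theta$ below both $c_F/2$ and the gain promised by the algorithm. Started from $r$, the first generation achieves that gain with probability at most $\theta<1-\varepsilon$. ∎

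### II.8 Proof of Theorem 5.8

Suppose such an algorithm exists. Set

$$v:=\frac{\varepsilon}{g(p+1)s},\qquad\theta:=\frac{vt}8 .$$

Let the improver draw its own random instance with history $h$, run the algorithm on that instance from $r$, and return $r$ together with all mutants generated. We show that $\mathbb E\Gamma\ge\theta/3$ for large $\lambda$, for every $h$ and every $r$ within any given polynomial length. This contradicts Lemma 5.6 with $\gamma=\theta/4$.

**Two coupled runs.** Draw independent instances $I=(\sigma,a)$ and $I'=(\sigma',a')$ with history $h$. Run the algorithm from $r$ on $P_I$ and on $P_{I'}$. The two runs share the mutator's coins, have otherwise independent randomness, and select as in Lemma A.

Let $\Lambda$ and $\Lambda'$ consist of $r$ and all mutants generated in the respective runs. Then $\Lambda$ is independent of $I'$, and $\Lambda'$ is independent of $I$. Define

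$$E:=\{\exists r'\in\Lambda':F(P_I,r')\le F(P_I,r)-\theta\},$$

and define $E'$ by exchanging the two runs. By symmetry, $\Pr E=\Pr E'$.

**Good events.** For $b=\pm1$, let $N'_b$ be $N_{h,\sigma'}$ relabelled by $f_{I,b}$, and let $P_b:=(1-v)P_I+vN'_b$. When $I$ is sound, $P_b$ is realizable by $f_{I,b}$. Consider four events for the first run.

(a) *$I$ is sound, and the run is monotone and ends with risk at most $\varepsilon$.* This fails with probability at most $2\varepsilon+\mathrm{negl}$.

(b) *Every empirical risk is within $t/4$ of the true risk.* By Hoeffding's inequality and reliability, this fails with probability at most $2g(p+1)e^{-st^2/8}\le2\varepsilon$.

(c) *For both $b$, every survivor $r'$ has $F(P_b,r')\le F(P_b,r)$.* The run uses at most $g(p+1)s$ examples. Given $I$ and $I'$, it is therefore within total variation $\varepsilon$ of a run on $P_b$. The latter is monotone with probability at least $1-\varepsilon$. So (c) fails with probability at most $4\varepsilon+\mathrm{negl}$.

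(d) *Every $r'\in\Lambda$ has $|F(P_{I'},r')-\Phi_{h,\sigma'}(r')|\le\xi$.* By Lemma 5.4, this fails with negligible probability.

These events and their counterparts for the second run all hold with probability at least $1-16\varepsilon-\mathrm{negl}$.

**The runs cannot separate without a gain.** Assume that all the good events hold, and that neither $E$ nor $E'$ does. We show by induction that the two runs have the same survivors.

Suppose both are at $\bar r$. They then have the same pool, and $\bar r$ and all pool entries belong to $\Lambda\cap\Lambda'$. Under either of $P_I$ and $P_{I'}$, each of them has risk greater than that of $r$ minus $\theta$. By (a), the risk of $\bar r$ is at most that of $r$. So no entry improves on $\bar r$ by $\theta$. Since $\theta+t/2<t$, event (b) implies that no entry is beneficial in either run.

Each run therefore keeps its first neutral entry, which exists by (a). By symmetry, assume that the first run's choice $r'$ comes no later in the pool than the second run's. By (c) and Lemma 4.1,

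$$F(N'_b,r')-F(N'_b,r)\le\theta/v=t/8\qquad(b=\pm1).$$

A decoy equals one of the points $x_i$ of $I$ with probability at most $2^{-\lambda}$, because its third field is uniform. Hence the average of $F(N'_b,\cdot)$ over $b$ is within $2^{-\lambda}$ of $\Phi_{h,\sigma'}$. With (d), this gives

$$F(P_{I'},r')\le F(P_{I'},r)+t/8+\mathrm{negl}\le F(P_{I'},\bar r)+\theta+t/8+\mathrm{negl}.$$

The right-hand side is less than $F(P_{I'},\bar r)+t/2$. By (b), $r'$ is neutral in the second run too, so that run also keeps it. This completes the induction.

**Finishing the proof.** The common final survivor has $P_{I'}$-risk at most $\varepsilon\le c_F/2$, by (a) for the second run. By (d), the same risk is at least $c_F-\xi$. This is a contradiction, so the good events imply $E\cup E'$. Therefore

$$\Pr E\ge(1-16\varepsilon-\mathrm{negl})/2\ge0.4 .$$

The list $\Lambda'$ is distributed as the output of the improver. By Lemma 5.4, on $E$ we have $\Gamma\ge\theta-2\xi$, except with negligible probability. Thus $\mathbb E\Gamma\ge\theta/3$. ∎

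### II.9 Proof of Corollary 5.9

Let $R$ be the grid $(2^{-\lambda}\mathbb Z)^d$, and write $\Phi(w):=\Phi_{h,\sigma}(r_w)$. Let $D\ge1$ be a polynomial bound on the operator norms of the first three derivatives of the loss.

First- and second-order $v$-derivatives along the coordinates use values on a stencil of $O(d^2)$ points around $w$. Choose an inverse-polynomial dyadic offset $v$ such that, for any distribution, they approximate the gradient and Hessian of the risk to within $\theta/16$ in norm.

The improver samples decoys at the stencil. Except with negligible probability, it obtains the gradient and Hessian of $\Phi$ to within $\theta/8$. Let $e_1$ be the unit vector opposite to the estimated gradient. Let $e_2$ be a unit vector minimizing the estimated Hessian form to within $\theta/8$. With $\alpha:=\theta/(8D)$, the improver returns $w+\alpha e_1$ and $w\pm\alpha e_2$, rounded to the grid. Rounding changes risks negligibly.

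- If $\|\nabla\Phi(w)\|>\theta/2$, the slope along $e_1$ is at most $-\theta/4$. The first point gains at least $\alpha\theta/4-D\alpha^2/2=3\alpha\theta/16$.
- If $\nabla^2\Phi(w)$ has an eigenvalue below $-\theta/2$, the curvature along $e_2$ is at most $-\theta/8$. One of the other two points gains at least $\alpha^2\theta/16-D\alpha^3/6=\alpha^2\theta/24$.

Apply Lemma 5.6 with $\gamma=\alpha^2\theta/100$. It gives $h$ and $w$ such that, with probability at least $1/2$ over $\sigma$, neither case occurs.

Now apply Lemma 5.4 to the stencil at this $w$. Except with negligible probability, $I$ is sound, $F(P_I,r_w)\ge c_F-\xi$, and the gradient and Hessian of $F(P_I,r_w)$ are within $\theta/8+\mathrm{negl}$ of those of $\Phi$. Some instance satisfies all these conditions, and we take $P=P_I$. ∎

### II.10 Proof of Theorem 5.10

Take an SQ learner that reaches error $\varepsilon/8$ with $q$ queries of tolerance $\tau\le1$. Put $L^*:=\lceil16(n+2)/\tau^2\rceil$.

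**Representations.** A representation consists of a Boolean hypothesis $\hat f$ and a list of $L\le L^*$ pairs $(\psi_l,\alpha_l)$. Each $\psi_l$ is a query and each $\alpha_l\in[-1,1]$. Its score is

$$S(x,y):=\frac\tau4\sum_{l\le L}\Big(\psi_l(x,y)-\alpha_l-\frac\tau2\Big),\qquad|S|\le L^* .$$

With probability $1-\varepsilon/4$ it predicts $\hat f(x)$. Otherwise it uses the hypothesis of Lemma 4.2 for $S/L^*$. Its risk is

$$(1-\varepsilon/4)\,\mathrm{err}_P(\hat f)+(\varepsilon/4)\big(c-\beta\,\mathbb E_PS/L^*\big). \tag{3}$$

Sampling with fair coins changes (3) by an exponentially small amount, which the slack below absorbs.

**Neighbors.** Let $Q\propto e^S$ on $X\times\{\pm1\}$. Simulate the learner, answering each query $\psi$ with some $\alpha\in[-1,1]$ such that $|\alpha-\mathbb E_Q\psi|\le\tau/8$.

This takes polynomial time if $\mathrm P=\mathrm{NP}$. Indeed, #P functions can be approximated to inverse-polynomial relative error in polynomial time with a $\Sigma_2^p$ oracle [27]. Apply this to $\sum e^S$ and $\sum e^S(2+\psi)$, after scaling and rounding the summands to integers of polynomial length.

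The simulation yields at most $2q+2$ neighbors:

- replace $\hat f$ by the learner's output;
- empty the list;
- if $L<L^*$, append $(\psi,\alpha)$ or $(-\psi,-\alpha)$ for one of the queries.

Let $R$ be the set reachable from a constant $\hat f$ with an empty list. All its members have polynomial length.

By Hoeffding's lemma, appending a pair multiplies $\sum e^S$ by

$$\mathbb E_Q\,e^{(\tau/4)(\pm(\psi-\alpha)-\tau/2)}\le e^{\tau^2/32+\tau^2/32-\tau^2/8}=e^{-\tau^2/16}.$$

Hence every member of $R$ has $\sum e^S\le2^{n+1}e^{-L\tau^2/16}$. In particular, $S\le-1$ everywhere when $L=L^*$.

**Some neighbor improves.** Suppose the risk exceeds $\varepsilon/2$. Then the first term of (3) exceeds $\varepsilon/4$.

If $L=L^*$, emptying the list raises $\mathbb E_PS$ by at least 1.

Otherwise, compare the simulation with the valid oracle that gives the same answers whenever they are within $\tau$ of the truth, and the true value when they are not. With probability at least $2/3$, one of two things happens.

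- The output has error at most $\varepsilon/8$. Replacing $\hat f$ then gains at least $\varepsilon/8$.
- Some answer has $|\mathbb E_P\psi-\alpha|>\tau$. Appending it with the right sign raises $\mathbb E_PS$ by at least $\tau^2/8$.

In all cases, a uniformly random neighbor gains at least $\theta:=\varepsilon\beta\tau^2/(32L^*)$ with probability at least $1/(3q+3)$.

**Selection.** Set

$$t:=\theta/2,\qquad g:=\lceil2/t\rceil+1,\qquad\kappa:=\frac{\varepsilon}{3g},\qquad p:=\Big\lceil\frac{3q+3}{\kappa}\ln\frac{3g}\varepsilon\Big\rceil .$$

The mutator returns a random neighbor with probability $\kappa$, and $r$ itself otherwise. Take $s:=\lceil8t^{-2}\ln(12pg/\varepsilon)\rceil$, which is reliable, and select as in Lemma A.

Each of the following holds throughout the run, except with probability $\varepsilon/3$:

- all empirical risks are within $t/4$ of the truth;
- the first entry of each pool is the current representation;
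- whenever the risk exceeds $\varepsilon/2$, the pool contains a neighbor gaining $\theta$.

On these events, a neighbor gaining $\theta$ is beneficial, and every beneficial mutant gains at least $t/2$. If no mutant is beneficial, the representation does not change. So the risk never increases, and it falls by at least $t/2$ per generation until it is at most $\varepsilon/2$. This happens within $g$ generations. ∎
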